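# A short convergence proof for time stepping in linear-quadratic optimal control with joint control and state constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of the existence and convergence theorems of Han, Camlibel, Pang and Heemels for convex linear-quadratic (LQ) optimal control with mixed polyhedral constraints. We keep their primal and dual matrix conditions, but require only continuous data and one feasible pair with an integrable control. Along subsequences, the discrete optimal solutions and their multipliers of minimal support converge to a solution of the Pontryagin system: uniformly in the state and costate, and weakly in the control and constraint multiplier. The underlying uniform bound follows from two Gronwall estimates and one telescoping sum. An example shows that one clause of the original theorem, on the constraint multipliers, is valid in general only along subsequences.

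**Keywords:** linear-quadratic optimal control; mixed constraints; differential variational inequalities; time-stepping methods

## 1. Introduction

Discretizing a constrained LQ control problem produces a quadratic program (QP), and one wants its solutions and multipliers to converge as the mesh is refined. This is delicate when the cost is only semidefinite and the constraints are unbounded and involve the state. Neither the controls nor the multipliers then have an evident bound.

Han, Camlibel, Pang and Heemels [6] treated this situation for a scheme that covers both backward Euler and a discretization used in model predictive control (MPC). Their essential hypotheses are the matrix conditions (D) and (E) below. Their main convergence theorem [6, Theorem 8.1] yields the existence and characterization of optimal solutions [6, Theorem 5.1]. It has a sharper form for a positive definite control weight [6, Theorem 8.2].

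We reprove all three theorems. Let $X$ be the size of the discrete state, $M$ the size of the whole primal–dual solution, and $W^2$ twice the quadratic part of the discrete cost. The core of the proof is the chain

$$X\le K(1+W),\qquad M\le K(1+X),\qquad W^2\le KM,$$

with $K$ independent of the step size. The first inequality comes from the state equation, the second from the costate equation, and the third from pairing the two. Together they bound $M$.

One clause needs a qualification. Part (b) of [6, Theorem 8.1] asserts uniform convergence of $D^\top\mu^h$, where $\mu^h$ is the discrete constraint multiplier. We prove this along the convergent subsequences. For the entire family of step sizes it can fail under the hypotheses of [6], however the multipliers are chosen.

Section 2 discusses earlier work, Section 3 states the problem, and Section 4 contains two elementary lemmas. The optimality system and the scheme occupy Sections 5 and 6. Section 7 proves convergence and gives the counterexample.

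## 2. Earlier work and summary of contributions

Passing to the limit in discretized primal and dual programs is a classical method in continuous linear programming, as is bounding their solutions by Gronwall-type estimates; see Tyndall [11], Levinson [8] and Grinold [5]. Andreani, Gonçalves and Silva [1] study discretizations of strictly convex quadratic continuous-time programs. For state-constrained control, Dontchev and Hager [3,4] obtain regularity and error estimates from the Euler scheme under coercivity and independence of the active constraints. Neither hypothesis is made here.

The only earlier proof of the present theorems that we know is the one in [6]. It constructs bounded feasible trajectories by a perturbed Hoffman error bound, and so bounds the optimal values. It then estimates the multipliers through a block triangular system. Finally, it bounds the controls by a contradiction argument with rescaled trajectories and their weak limits. It also relies on the Frank–Wolfe theorem and on Lipschitz stability of parametric QPs.

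Several ideas of [6] are retained here:

- the selection of special multipliers, which [6] traces to [7];
- their estimation backward in time [6, Lemma 8.2];
- the pointwise use of (D), which appears in homogeneous form in [6, Lemma 8.3].

Section 5 follows [6] and rests on Mangasarian's sufficiency argument [9]. The passage to the limit follows the pattern of Pang and Stewart [10]. Lemma 4.1(c) is the usual monotonicity calculation of complementarity theory [2]. No result of these works is assumed.

The contributions are the following.

- A direct primal estimate and a telescoping identity replace the Hoffman bound, the bounded feasible trajectories and the rescaling argument. The primal estimate also shows that the QPs are solvable.
- Condition (E) is used once, to shrink the support of a multiplier. Monotonicity replaces the stability theory of QPs.
- The smoothness assumptions on the data and on the feasible pair are weakened, and the range of validity of the clause on $D^\top\mu^h$ is clarified.

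## 3. The LQ optimal control problem

Write $z=(x,u)\in\mathbb R^n\times\mathbb R^m$, $w=(p,q)$ and $\Xi=\begin{bmatrix}P&Q\\Q^\top&R\end{bmatrix}$. The problem is to find an absolutely continuous $x$ and an integrable $u$ on $[0,T]$ that solve

$$
\begin{aligned}
\text{minimize}\quad&V(z)=c^\top x(T)+\tfrac12x(T)^\top Sx(T)+\int_0^T\left(w^\top z+\tfrac12z^\top\Xi z\right)dt\\
\text{subject to}\quad&x(0)=\xi,\qquad \dot x=Ax+Bu+r\ \text{ and }\ Cx+Du+f\ge0\ \text{ a.e.}
\end{aligned}\tag{1}
$$

The functions $p,q,r$ depend on time, and all other data are constant. Put $U(x)=\{u: Cx+Du+f\ge0\}$.

### 3.1 Model assumptions

The following conditions are in force throughout.

- **(A)** $S$ and $\Xi$ are symmetric positive semidefinite.
- **(B)** $p,q,r$ are continuous on $[0,T]$.
- **(C)** Problem (1) has a feasible pair.
- **(D)** If $Ru=0$ and $Du\ge0$, then $u=0$.
- **(E)** If $\nu\ge0$ and $D^\top\nu=0$, then $(CA^kB)^\top\nu=0$ for all integers $k\ge0$.

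Conditions (A), (D) and (E) are those of [6]. Conditions (B) and (C) are weaker: [6] requires Lipschitz data and a feasible pair with $x$ continuously differentiable and $u$ continuous.

### 3.2 Conventions

The Euclidean norm and its operator norm are both written $|\cdot|$. The letter $K$ denotes constants that depend only on the data and the scheme, and that may change from line to line. For a symmetric positive semidefinite matrix $G$ we use $|Gv|^2\le|G|\,v^\top Gv$. Taking $G=\Xi$ and $v=(0,u)$ shows that $\ker R\subseteq\ker Q$. Hence

$$|Qu|\le K|Ru|\quad\text{for all }u.\tag{2}$$

We rely on three textbook tools:

- A feasible point minimizes a convex quadratic function over a polyhedron if and only if it has Karush–Kuhn–Tucker (KKT) multipliers.
- Bounded, equicontinuous sequences of functions on $[0,T]$ have uniformly convergent subsequences (Arzelà–Ascoli).
- In $L^2$, bounded sequences have weakly convergent subsequences, closed convex sets are weakly closed, and continuous convex functionals are weakly lower semicontinuous.

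## 4. Preliminaries

### 4.1 The static QP

Let $\mathrm{KKT}(e,b)$ be the set of pairs $(u,\mu)$ satisfying

$$D^\top\mu=e+Ru,\qquad 0\le\mu\perp Du+b\ge0.\tag{3}$$

These are the optimality conditions for minimizing $e^\top u+\frac12u^\top Ru$ subject to $Du+b\ge0$. They are preserved under limits of $(u,\mu,e,b)$.

Call $\mu\ge0$ *reduced* if $\nu=0$ is the only vector with $\nu\ge0$, $D^\top\nu=0$ and $\operatorname{supp}\nu\subseteq\operatorname{supp}\mu$. If $\mu$ is not reduced, a suitable multiple of such a nonzero vector satisfies

$$D^\top\nu=0,\qquad0\le\nu\le\mu,\qquad\operatorname{supp}(\mu-\nu)\subsetneq\operatorname{supp}\mu.\tag{4}$$

**Lemma 4.1.** *Under (A) and (D), the following statements hold.*

(a) *If $Du+b\ge0$, then $|u|\le K(|Ru|+|b|)$.*

(b) *In any pair $(u,\mu)\in\mathrm{KKT}(e,b)$, the multiplier can be replaced by a reduced one. If $\mu$ is reduced, then $|u|+|\mu|\le K(|e|+|b|)$.*

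(c) *If $(u,\mu)\in\mathrm{KKT}(e,b)$ and $(u',\mu')\in\mathrm{KKT}(e',b')$, then*
$$|R(u-u')|^2\le|R|\,\big(|u-u'|\,|e-e'|+|\mu-\mu'|\,|b-b'|\big).$$

*Proof.* (a) By (D), the positively homogeneous function $|Ru|+|\min(Du,0)|$ has a positive minimum on the unit sphere. Moreover, $Du+b\ge0$ implies $|\min(Du,0)|\le|b|$.

(b) Subtracting a vector (4) from $\mu$ preserves (3), and finitely many such steps give a reduced multiplier. The reduced vectors form a union of faces of the nonnegative orthant, hence a closed cone. On this cone $D^\top\mu$ vanishes only at $\mu=0$, so $|\mu|\le K|D^\top\mu|$ there. With $s=|e|+|b|$, part (a) and (3) now give $|u|+|\mu|\le K(s+|Ru|)$. Using (3) again,
$$|Ru|^2\le|R|\,u^\top Ru=-|R|\,(e^\top u+b^\top\mu)\le Ks(s+|Ru|).$$
Thus $|Ru|\le Ks$, and the bound follows.

(c) Complementarity gives $(\mu-\mu')^\top[D(u-u')+b-b']\le0$. Therefore
$$(u-u')^\top R(u-u')\le-(u-u')^\top(e-e')-(\mu-\mu')^\top(b-b').\qquad\blacksquare$$

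### 4.2 The discrete Gronwall inequality

**Lemma 4.2.** *Let $h>0$, $0\le\kappa h\le\frac12$ and $Jh\le2T$. If nonnegative numbers $a_j,d_j$ satisfy*
$$a_j\le a_{j-1}+\kappa h(a_{j-1}+a_j)+d_j\qquad(1\le j\le J),$$
*then $\max_j a_j\le \exp(8\kappa T)\,(a_0+2\sum_jd_j)$.*

*Proof.* Rearranging gives $a_j\le(1+4\kappa h)a_{j-1}+2d_j$. Now iterate. ∎

## 5. Optimality in terms of a differential variational inequality

The Pontryagin conditions for (1) form the differential affine variational inequality

$$
\begin{aligned}
&\dot x=Ax+Bu+r,&&x(0)=\xi,\\
&-\dot\lambda=A^\top\lambda+p+Px+Qu-C^\top\mu,&&\lambda(T)=c+Sx(T),\\
&(u,\mu)\in\mathrm{KKT}(e,b),&&e=q+Q^\top x+B^\top\lambda,\quad b=Cx+f.
\end{aligned}\tag{5}
$$

A *weak solution* has $(x,\lambda)$ absolutely continuous and $(u,\mu)$ integrable. It satisfies the boundary conditions, and the other relations almost everywhere. The Hamiltonian is
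$$H(t,x,u,\lambda)=w(t)^\top z+\tfrac12z^\top\Xi z+\lambda^\top(Ax+Bu+r(t)).$$

The next theorem contains [6, Theorem 5.1]. Part (I) is established in Section 7.2, without using the other parts.

**Theorem 5.1.** *Under (A)–(E), the following statements hold.*

**(I: Solvability)** *System (5) has a weak solution $(x^*,u^*,\lambda^*,\mu^*)$ with $x^*,\lambda^*$ Lipschitz, $u^*,\mu^*$ bounded, and $Ru^*$ continuous.*

**(II: Sufficiency)** *For every weak solution of (5), the pair $(x,u)$ is optimal for (1).*

**(III: Characterization)** *Let $z$ be optimal and $\tilde z$ feasible, and put $\delta z=(\delta x,\delta u)=\tilde z-z$. Then $\tilde z$ is optimal if and only if*
$$\Xi\,\delta z=0\ \text{a.e.},\qquad S\,\delta x(T)=0,\qquad c^\top\delta x(T)+\int_0^Tw^\top\delta z\,dt=0.\tag{6}$$

**(IV: Necessity)** *A feasible pair $(\tilde x,\tilde u)$ is optimal if and only if $(\tilde x,\tilde u,\lambda^*,\mu^*)$ is a weak solution of (5).*

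**(V: Uniqueness)** *If $R$ is positive definite, then $(x^*,u^*)$ is the only optimal pair, up to null sets in the control. Moreover, $x^*$ is continuously differentiable and $u^*$ is continuous. For the costate $\lambda$ of any weak solution and every $t\in[0,T]$, the point $u^*(t)$ minimizes $H(t,x^*(t),\cdot,\lambda(t))$ over $U(x^*(t))$.*

*Proof of (II)–(V).* Let $(x,u,\lambda,\mu)$ be a weak solution. By Lemma 4.1(b), $u$ is essentially bounded, so $V(z)$ is finite. Let $\tilde z$ be feasible, with slack $\tilde s=C\tilde x+D\tilde u+f$, and put $\delta z=\tilde z-z$. From (5),
$$\frac d{dt}(\lambda^\top\delta x)=-(w+\Xi z)^\top\delta z+\mu^\top(C\delta x+D\delta u)=-(w+\Xi z)^\top\delta z+\mu^\top\tilde s.$$
In particular, $\mu^\top\tilde s$ is integrable. Integrating, and expanding $V$ about $z$, we get
$$V(\tilde z)-V(z)=\tfrac12\delta x(T)^\top S\,\delta x(T)+\int_0^T\left(\tfrac12\delta z^\top\Xi\,\delta z+\mu^\top\tilde s\right)dt.\tag{7}$$
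Every term on the right is nonnegative, which proves (II).

Now apply (7) to the solution in (I) and an optimal $\tilde z$. We obtain the first two conditions of (6) with $z=z^*$, and also $\mu^{*\top}\tilde s=0$ a.e. These two conditions make the quadratic parts of the costs equal. The linear parts are then equal too, which is the third condition. By subtraction, (6) holds for any two optimal pairs. Conversely, (6) implies equality of the costs. This proves (III).

The costate equation, its terminal condition and the equation $D^\top\mu=e+Ru$ involve $z$ only through $\Xi z$ and $Sx(T)$. Together with $\mu^{*\top}\tilde s=0$, this proves the "only if" part of (IV). The converse is (II).

Let $R$ be positive definite. Then (6) gives $\delta u=-R^{-1}Q^\top\delta x$. Thus $\delta x$ solves a homogeneous linear differential equation with $\delta x(0)=0$, and $\delta z=0$ a.e. By (I), $u^*$ is continuous, so $x^*$ is continuously differentiable. Finally, take any weak solution, with its continuous functions $e,b$. For almost every $t$, Lemma 4.1(b) provides $\mu_t$, bounded independently of $t$, with $(u^*(t),\mu_t)\in\mathrm{KKT}(e(t),b(t))$. Taking limits gives such a multiplier at every $t$. This is the asserted minimum property. ∎

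## 6. The relaxed unified QP

We recall the scheme of [6]. Let $h=T/N$ and $t_i=ih$. Put $I_1=[0,h]$ and $I_i=(t_{i-1},t_i]$ for $2\le i\le N$. Fix $\theta\in[0,1]$ and series
$$A(h)=I+hA+\sum_{k\ge2}\alpha_kh^kA^k,\qquad B(h)=hB+\sum_{k\ge1}\beta_kh^{k+1}A^kB,$$
with scalar coefficients, convergent for small $h$. Fix also matrices $E(h),\widehat E(h)$ with $E(h)/h\to I$ and $\widehat E(h)/h\to I$. Backward Euler and the MPC discretization are special cases. Set
$$A_h=\frac{A(h)-I}h,\qquad B_h=\frac{B(h)}h,\qquad r_i=\frac{\theta E(h)r(t_{i-1})+(1-\theta)\widehat E(h)r(t_i)}h.$$
As $h\downarrow0$,
$$A_h\to A,\qquad B_h\to B,\qquad\max_i\sup_{t\in I_i}|r_i-r(t)|\to0.\tag{8}$$

The discrete dynamics are
$$x_0=\xi,\qquad x_i=A(h)x_{i-1}+hB_hu_i+hr_i\quad(1\le i\le N).\tag{9}$$
Let $\rho_h$ be the least $\rho\ge0$ for which some solution of (9) satisfies $Cx_i+Du_i+f+\rho\mathbf 1\ge0$ for $1\le i\le N$, where $\mathbf 1$ is the vector of ones. This linear program is feasible and bounded below, so its minimum is attained. Put
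$$f_h=f+\rho_h\mathbf 1,\qquad y_i=\theta x_{i-1}+(1-\theta)x_i,\qquad z_i=(y_i,u_i),\qquad w_i=(p_i,q_i)=w(t_i).$$
The scheme solves the feasible convex program

$$
(\mathrm{QP}_h)\qquad
\begin{aligned}
\text{minimize}\quad&V_h=c^\top x_N+\tfrac12x_N^\top Sx_N+h\sum_{i=1}^N\left(w_i^\top z_i+\tfrac12z_i^\top\Xi z_i\right)\\
\text{subject to}\quad&\text{(9) and }\ Cx_i+Du_i+f_h\ge0\quad(1\le i\le N).
\end{aligned}
$$

From now on, $h$ is assumed sufficiently small.

**Proposition 6.1.** *Under (B) and (C), $\rho_h\to0$ as $h\downarrow0$.*

*Proof.* Let $(\bar x,\bar u)$ be feasible for (1), and let $(\bar x_i,u_i)$ be its mean over $I_i$. Then $C\bar x_i+Du_i+f\ge0$. Generate $x_i$ from these controls by (9). The errors $\varepsilon_i=x_i-\bar x(t_i)$ satisfy $\varepsilon_0=0$ and $\varepsilon_i=(I+hA_h)\varepsilon_{i-1}+d_i$, where
$$d_i=\int_{I_i}\big[A_h\bar x(t_{i-1})-A\bar x(t)+(B_h-B)\bar u(t)+r_i-r(t)\big]\,dt.$$
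By (8), the uniform continuity of $\bar x$ and the integrability of $\bar u$, we have $\sum_i|d_i|\to0$. Lemma 4.2 gives $\max_i|\varepsilon_i|\to0$. Hence $\rho_h\le|C|\max_i|x_i-\bar x_i|\to0$. ∎

### 6.1 Solvability of $(\mathrm{QP}_h)$

For a feasible point of $(\mathrm{QP}_h)$, define
$$X=\max_{0\le i\le N}|x_i|,\qquad W=\Big(x_N^\top Sx_N+h\sum_{i=1}^Nz_i^\top\Xi z_i\Big)^{1/2}.$$

**Proposition 6.2.** *Under (A)–(D), every feasible point of $(\mathrm{QP}_h)$ satisfies*
$$X+h\sum_i|u_i|\le K(1+W).\tag{10}$$
*Consequently, $(\mathrm{QP}_h)$ has an optimal solution.*

*Proof.* The second block of $\Xi z_i$ is $Q^\top y_i+Ru_i$, and $f_h$ is bounded by Proposition 6.1. Lemma 4.1(a) therefore gives
$$|u_i|\le K(1+|x_{i-1}|+|x_i|+|\Xi z_i|).\tag{11}$$
Substituting in (9),
$$|x_i|\le|x_{i-1}|+Kh(1+|x_{i-1}|+|x_i|+|\Xi z_i|).$$
By the Cauchy–Schwarz inequality, $h\sum_i|\Xi z_i|\le KW$. Lemma 4.2 yields $X\le K(1+W)$, and summing (11) completes (10).

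It follows that $V_h\ge\frac12W^2-K(1+W)$ on the feasible set. Thus $W$ is bounded on each feasible sublevel set of $V_h$. By (10), these closed sets are compact for fixed $h$, so the minimum is attained. ∎

## 7. Convergence analysis

### 7.1 The key bound

Fix an optimal solution of $(\mathrm{QP}_h)$, and use the Lagrangian
$$V_h+\sum_i\lambda_{i-1}^\top\big(A(h)x_{i-1}+hB_hu_i+hr_i-x_i\big)-h\sum_i\mu_i^\top(Cx_i+Du_i+f_h).$$
For $1\le i\le N$, abbreviate
$$g_i=p_i+Py_i+Qu_i,\qquad e_i=q_i+Q^\top y_i+B_h^\top\lambda_{i-1},\qquad b_i=Cx_i+f_h,$$
and put $\lambda_N=\pi_N=c+Sx_N$. The KKT conditions consist of (9) and, for $1\le i\le N$,
$$\lambda_{i-1}=\pi_i+h(1-\theta)g_i-hC^\top\mu_i,\qquad\pi_{i-1}=A(h)^\top\lambda_{i-1}+h\theta g_i,\tag{12}$$
$$(u_i,\mu_i)\in\mathrm{KKT}(e_i,b_i).\tag{13}$$
The second equation in (12) merely defines $\pi_{i-1}$. Eliminating it gives system (18) of [6], where $h\mu_i$ is called $\mu^{h,i}$.

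Call a multiplier *minimal* if the support of $(\mu_1,\dots,\mu_N)$ is minimal under inclusion among the multipliers of the given solution. Minimal multipliers exist because there are finitely many supports. Those selected in [6, Lemma 8.2] are minimal: they are basic solutions of a linear system that describes all multipliers, so they are determined by their supports.

**Lemma 7.1.** *Under (E), every component $\mu_j$ of a minimal multiplier is reduced.*

*Proof.* Otherwise, choose $\nu$ as in (4) for $\mu_j$. Replace $\mu_j$ by $\mu_j-\nu$ and recompute the costates backward from (12). Then $\lambda_{i-1}$ is unchanged for $i>j$, and changes by $h(A(h)^\top)^{j-i}C^\top\nu$ for $i\le j$. In the latter case $e_i$ changes by
$$[CA(h)^{j-i}B(h)]^\top\nu.$$
This is zero by (E), because the columns of $A(h)^{j-i}B(h)$ lie in $\sum_{k\ge0}\operatorname{im}A^kB$. Hence (13) still holds, and we have a multiplier with smaller support. ∎

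**Proposition 7.1.** *Under (A)–(E), every optimal solution of $(\mathrm{QP}_h)$ and each of its minimal multipliers satisfy*
$$M:=\max_i\{|x_i|,|u_i|,|\lambda_i|,|\mu_i|,|\pi_i|\}\le K.$$

*Proof.* By (13) and Lemmas 7.1 and 4.1(b),
$$|u_i|+|\mu_i|+|g_i|\le K(1+X+|\lambda_{i-1}|).\tag{14}$$
Hence (12) gives
$$|\lambda_{i-1}-\pi_i|+|\pi_{i-1}-\lambda_{i-1}|\le Kh(1+X+|\lambda_{i-1}|).$$
Apply Lemma 4.2 to the norms of $\pi_N,\lambda_{N-1},\pi_{N-1},\dots,\lambda_0,\pi_0$, starting from $|\pi_N|\le K(1+X)$. With (14), this yields
$$M\le K(1+X).\tag{15}$$

Next, (13) gives $\mu_i^\top Cx_i=-\mu_i^\top f_h-u_i^\top(e_i+Ru_i)$. Using (12) and (9), and then this identity, we find
$$
\begin{aligned}
\pi_i^\top x_i-\pi_{i-1}^\top x_{i-1}&=h\big[\lambda_{i-1}^\top(B_hu_i+r_i)-g_i^\top y_i+\mu_i^\top Cx_i\big]\\
&=h\big[\lambda_{i-1}^\top r_i-\mu_i^\top f_h-w_i^\top z_i-z_i^\top\Xi z_i\big].
\end{aligned}
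$$
Summing over $i$ and inserting $\pi_N=c+Sx_N$ gives
$$W^2=\pi_0^\top\xi-c^\top x_N+h\sum_i\big(\lambda_{i-1}^\top r_i-\mu_i^\top f_h-w_i^\top z_i\big)\le KM.\tag{16}$$
By (15), (10) and (16), $M\le K(1+\sqrt M)$. Therefore $M\le K$. ∎

### 7.2 The main convergence theorem

Let $x^h,\lambda^h$ be the piecewise linear functions with values $x_i,\lambda_i$ at $t_i$. Let $u^h,\mu^h,e^h,b^h$ be the step functions with values $u_i,\mu_i,e_i,b_i$ on $I_i$. Write $z^h=(x^h,u^h)$. The following result corresponds to [6, Theorem 8.1].

**Theorem 7.1.** *Assume (A)–(E). For each small $h$, choose any optimal solution of $(\mathrm{QP}_h)$ and any minimal multiplier.*

(a) *Every sequence of step sizes tending to zero has a subsequence along which $(x^h,\lambda^h)\to(x,\lambda)$ uniformly and $(u^h,\mu^h)\to(u,\mu)$ weakly in $L^2$.*

(b) *For any such limit, after modification of $(u,\mu)$ on a null set:*

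- *$\Xi z^h\to\Xi z$ uniformly on $[0,T]$ as $h\downarrow0$ through all step sizes;*
- *$D^\top\mu^h\to D^\top\mu$ uniformly on $[0,T]$ along the subsequence, and through all step sizes if all weak solutions of (5) have the same $D^\top\mu$ a.e.*

(c) *Any such limit is a weak solution of (5), and $z=(x,u)$ is optimal for (1).*

(d) *Any such limit, modified as in (b), has the properties in Theorem 5.1(I).*

*Proof. Step 1: compactness.* By Proposition 7.1, all the discrete variables are uniformly bounded. Equations (9) and (12) then give
$$|x_i-x_{i-1}|+|\lambda_i-\lambda_{i-1}|+|\pi_{i-1}-\lambda_{i-1}|\le Kh.$$
Thus $x^h$ and $\lambda^h$ have a common Lipschitz constant. The Arzelà–Ascoli theorem and weak compactness give (a), with $x,\lambda$ Lipschitz and $|u|+|\mu|\le K$ a.e. In Steps 2 and 3, limits are taken along such a subsequence.

*Step 2: the limit solves (5).* By (12),
$$\pi_{i-1}-\pi_i=h(A_h^\top\lambda_{i-1}+g_i-C^\top\mu_i).$$
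Sum this relation backward and (9) forward. By (8), (B) and Step 1, uniformly in $t$,
$$
\begin{aligned}
x^h(t)&=\xi+\int_0^t(Ax^h+Bu^h+r)\,ds+o(1),\\
\lambda^h(t)&=c+Sx^h(T)+\int_t^T(A^\top\lambda^h+p+Px^h+Qu^h-C^\top\mu^h)\,ds+o(1).
\end{aligned}
$$
Passing to the limit gives the first two lines of (5).

By Step 1 and Proposition 6.1, $e^h$ and $b^h$ converge uniformly to the continuous functions $e,b$ of (5). The linear relations in (13) pass to the weak limit, so $D^\top\mu=e+Ru$, $\mu\ge0$ and $Du+b\ge0$ a.e. By weak lower semicontinuity and (13),
$$
\begin{aligned}
\int_0^T\mu^\top(Du+b)\,dt&=\int_0^T(u^\top Ru+e^\top u+b^\top\mu)\,dt\\
&\le\liminf\int_0^T\big((u^h)^\top Ru^h+(e^h)^\top u^h+(b^h)^\top\mu^h\big)\,dt=0.
\end{aligned}
$$
The integrand on the left is nonnegative, so it vanishes a.e. Thus the limit is a weak solution. With Theorem 5.1(II), this proves (c).

*Step 3: uniform convergence.* Outside a null set,
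$$(u(t),\mu(t))\in\mathrm{KKT}(e(t),b(t)),\qquad|u(t)|+|\mu(t)|\le K.\tag{17}$$
At each exceptional $t$, redefine $(u(t),\mu(t))$ as a cluster point of $(u^h(t),\mu^h(t))$. Then (17) holds everywhere. Lemma 4.1(c) gives, for all $s,t\in[0,T]$,
$$
\begin{aligned}
|Ru(t)-Ru(s)|^2&\le K\big(|e(t)-e(s)|+|b(t)-b(s)|\big),\\
|Ru^h(t)-Ru(t)|^2&\le K\big(|e^h(t)-e(t)|+|b^h(t)-b(t)|\big).
\end{aligned}
$$
The first inequality shows that $Ru$ is continuous. This proves (d) and completes Theorem 5.1. The second shows that $Ru^h\to Ru$ uniformly. By (2) and $D^\top\mu^h=e^h+Ru^h$, both $\Xi z^h\to\Xi z$ and $D^\top\mu^h\to D^\top\mu$ uniformly, and both limits are continuous.

*Step 4: the entire family.* By Theorem 5.1(III) and continuity, all subsequential limits have the same function $\Xi z$. Every sequence of step sizes tending to zero therefore has a subsequence along which $\Xi z^h$ converges uniformly to this one function. Hence the entire family converges. The same argument applies to $D^\top\mu^h$ under the uniqueness hypothesis in (b). ∎

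Minimality enters only through Proposition 7.1. The theorem therefore holds for any other choice of multipliers with $\lambda_i,\mu_i$ bounded uniformly in $h$ and $i$.

The uniqueness hypothesis in (b) holds, for example, if $C=DL$ for some matrix $L$. In that case $C^\top\mu=L^\top(e+Ru)$, so $\lambda$ solves a linear terminal value problem determined by $\Xi z$ and $Sx(T)$.

### 7.3 The case of a positive definite $R$

We next recover [6, Theorem 8.2].

**Theorem 7.2.** *In the setting of Theorem 7.1, let $R$ be positive definite. Put $e_0=q(0)+Q^\top\xi+B_h^\top\lambda_0$, and let $u_0$ minimize $e_0^\top u+\frac12u^\top Ru$ over $U(\xi)$. Let $\tilde u^h$ be the piecewise linear interpolant of $u_0,\dots,u_N$. As $h\downarrow0$, both $(x^h,u^h)$ and $(x^h,\tilde u^h)$ converge uniformly to the unique optimal pair $(x^*,u^*)$, with $x^*$ continuously differentiable and $u^*$ continuous.*

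*Proof.* By Theorem 5.1(V), $u^*(0)\in U(\xi)$, so $u_0$ is well defined. Along any subsequence from Theorem 7.1(a), Step 3 and uniqueness give $(x^h,u^h)\to(x^*,u^*)$ uniformly. By (17) at $t=0$ and Lemma 4.1(c) with $b=b'$,
$$|u_0-u^*(0)|\le K|e_0-e(0)|\to0.$$
Hence $\max_{0\le i\le N}|u_i-u^*(t_i)|\to0$. Since $u^*$ is uniformly continuous, $\tilde u^h\to u^*$ uniformly. The limit does not depend on the subsequence, so the entire families converge. ∎

### 7.4 Subsequences are needed for $D^\top\mu^h$

**Proposition 7.2.** *There is a problem satisfying the hypotheses of [6], with $R$ positive definite, for which the backward Euler family $D^\top\mu^h$ has no limit as $h\downarrow0$, even weakly in $L^2$. This holds for every choice of optimal solutions and multipliers.*

*Proof.* With $r(t)=\max(0,1-|t-2|)$, consider the scalar problem
$$\text{minimize}\ \int_0^4\left(u+\tfrac12u^2\right)dt\quad\text{subject to}\quad\dot x=u+r,\quad x(0)=-1,\quad u\ge0,\quad u-x\ge0.$$
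The cost is convex, $R=1$ and $D=(1,1)^\top$, so (A), (D) and (E) hold. The data are Lipschitz. Since $\int_0^4r\,dt=1$, the control $u=0$ is feasible, with a continuously differentiable state.

Backward Euler reads $x_i=x_{i-1}+hu_i+hr(t_i)$, with $h=4/N$. For $h<1$, sufficiently large controls satisfy the constraints at each step, so $\rho_h=0$. Write $\mu_i=(\mu_{i,1},\mu_{i,2})$. Conditions (12) and (13) give
$$\lambda_{i-1}=h\sum_{j\ge i}\mu_{j,2}\ge0,\qquad D^\top\mu_i=\mu_{i,1}+\mu_{i,2}=1+u_i+\lambda_{i-1}.$$

If $N=4k+1$ with $k\ge1$, then
$$h\sum_ir(t_i)=2h\sum_{j=1}^k\left(1-(j-\tfrac12)h\right)=1-N^{-2}<1.$$
Thus the zero control is feasible with all $x_i<0$, and it is the unique minimizer. The second constraint is inactive, so $\lambda^h=0$ and $D^\top\mu^h\equiv1$.

If $N=4k+2$ with $k\ge1$, then
$$h\sum_ir(t_i)=h\sum_{|j|\le k}(1-|j|h)=1+4N^{-2}>1.$$
Every feasible point now has $u_j\ge x_j>0$ whenever $t_j\ge3$. For these $j$ we get $\mu_{j,1}=0$ and hence $\mu_{j,2}\ge1$. The corresponding intervals $I_j$ cover $[3,4]$, so $\lambda_{i-1}\ge1$ whenever $t_{i-1}<3$. Therefore $D^\top\mu^h\ge2$ on $[0,3]$.

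These two sequences of step sizes cannot have a common weak limit. ∎

## 8. Concluding remarks

Under (A)–(E), convergence of the unified scheme rests on three estimates: the forward bound (10), the backward bound (15) and the telescoping identity (16). Condition (D) lets the cost control the trajectory. Condition (E) allows a nonnegative part of a multiplier annihilated by $D^\top$ to be discarded. As in [6], no convergence rate is obtained, and pure state constraints that violate (E) are not covered.
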